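# A Short Proof of Optimal Shrinkage Calibration for Predictive Densities under α–divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** George, Mukherjee and Yano tune shrinkage predictive densities in a heteroskedastic Gaussian model by minimizing an estimate of the α-divergence risk. We give a short, self-contained proof of their main result: the risk estimate is uniformly accurate at rate $n^{-1/2}$, so the selected hyper-parameters nearly minimize the risk function. The proof slices the shrinkage weights into level sets and applies Doob's inequality. It allows arbitrary past and future variances and lowers the non-asymptotic constant from $12$ to $\sqrt6$. Their oracle theorem is printed with the frequentist risk of the tuned predictor, whereas its proof concerns the risk function evaluated at the tuned hyper-parameters. We prove the latter statement and show by a separate example that the former is false in general.

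**Keywords:** predictive density, α-divergences, risk estimation, oracle inequality, maximal inequality.

## 1 Introduction

A predictive density estimate (prde) uses past data to place a distribution on a future observation. In Gaussian models, prdes gain from shrinkage much as point estimates do. See Komaki [7] and George et al. [4] for Kullback–Leibler (KL) loss, and Ghosh et al. [6] for α-divergences. The target and amount of shrinkage must then be chosen from the data. Xie et al. [12] did this for heteroskedastic point estimation, and Xu and Zhou [13] for homoskedastic KL prediction.

George, Mukherjee and Yano [5] treated heteroskedastic prediction under α-divergences. Their main result has three parts: a non-asymptotic bound on the error of a risk estimate, a version uniform over both hyper-parameters, and an oracle property (Theorems 4.1–4.3 there). The first two parts were recently invoked by Sarkar et al. [11]. We know of no proof other than the original one.

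The task is to control $\sup_\tau|\sum_i m_i(\tau)\xi_i|$ for independent errors $\xi_i$ and deterministic weights $m_i(\tau)$. The established method, used by Li [9] and Xie et al. [12], sorts the coordinates so that the weights are monotone in $i$ for all $\tau$ at once. It then passes to partial sums and applies a maximal inequality. The proof in [5] sets the past variances equal to one, sorts by the future variances, and treats the quadratic, linear and location terms with the inequalities of Kolmogorov, Rosenthal and Lévy. When both sets of variances vary, however, no common ordering need exist. Related problems without a natural ordering have needed other methods; see Brown et al. [2] and Kwon [8].

We use monotonicity in $\tau$ instead. At each level $\lambda$, the sets $\{i:m_i(\tau)>\lambda\}$ are nested, even if the weights cross. Doob's inequality therefore applies level by level. No tail estimates are needed, and the linear and quadratic errors are handled together.

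The ingredients are classical. Doob's inequality is used for risk estimates in [12], and writing a function as an integral of indicators is the usual layer-cake formula. A bound like our Lemma 6.1, with an unspecified constant, also follows from the chaining theory of Pollard [10]. The risk formula, the moment bound on sample quantiles and the final comparison of minimizers follow [5], and we prove each of them here.

Sections 2–4 give the set-up and the statements. The complete proof of the three-part result is in Sections 6.1–6.4. Section 6.5, which that proof does not use, deals with the printed wording of the oracle theorem.

## 2 Predictive Set-up

**Model.** Let $X_i\sim N(\theta_i,\sigma_i^2)$ and $Y_i\sim N(\theta_i,r_i\sigma_i^2)$, $1\le i\le n$, be independent, with known $\sigma_i,r_i>0$. We observe $\boldsymbol X$ and estimate the density $p$ of $\boldsymbol Y$. Put
$$
r_*=\min_{i\le n} r_i,\qquad b=\frac{1-\alpha}2,\qquad \bar b=1-b,\qquad c=b\bar b=\frac{1-\alpha^2}4 .
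$$
As in [5], we assume throughout that $\alpha\le 1+2r_*$. Equivalently, $r_i+b\ge0$ for all $i$.

**Loss.** For $c\neq0$, the α-divergence loss of a prde $\hat p$ is $c^{-1}(1-\int p^b\hat p^{\bar b})$. It is $\int p\log(p/\hat p)$ for $\alpha=-1$, and $\int\hat p\log(\hat p/p)$ for $\alpha=1$.

**Shrinkage class.** Let $\phi(\cdot\,;v)$ be the $N(0,v)$ density. For $h=(\eta,\tau)\in\mathbb R\times[0,\infty)$, set $\omega_i=\tau/(\tau+\sigma_i^2)$, $\bar\omega_i=1-\omega_i$ and
$$
\hat p[h](\boldsymbol y)=\prod_{i=1}^n\phi\big(y_i-\omega_iX_i-\bar\omega_i\eta;\ (r_i+b\omega_i)\sigma_i^2\big).
$$
Write $L(h)$ for its loss. The risk function is $R(h)=\mathbb E L(h)$, computed at non-random $h$.

Fix $q\in(0,1)$, and let $\hat q_1,\hat q_2$ be sample quantiles of $\boldsymbol X$ of orders $q/2$ and $1-q/2$. Thus at least $qn/2$ observations are $\le\hat q_1$, and at least $qn/2$ are $\ge\hat q_2$. The hyper-parameters range over $\mathcal T=[\hat q_1,\hat q_2]\times[0,\infty)$.

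## 3 Risk Estimation and Calibration

To treat all $\alpha$ together, we use the following increasing transform of the risk:
$$
K(h)=-\frac1{nc}\log\{1-cR(h)\}\quad(c\ne0),\qquad K(h)=\frac{R(h)}n\quad(c=0).
$$

**Lemma 3.1.** *There is a finite function $k(\tau)$, free of $\boldsymbol\theta$ and $\eta$, such that*
$$
K(\eta,\tau)=k(\tau)+\frac1{2n}\sum_{i=1}^n m_i(\tau)\frac{(\theta_i-\eta)^2}{\sigma_i^2},\tag{3.1}
$$
*where*
$$
\frac1{m_i(\tau)}=r_i+(2r_i+b^2)\frac{\tau}{\sigma_i^2}+(r_i+b)\frac{\tau^2}{\sigma_i^4}.\tag{3.2}
$$
*In particular, each $m_i$ is continuous and non-increasing, with values in $(0,1/r_*]$.*

Define $\hat K$ by replacing $(\theta_i-\eta)^2$ in (3.1) with its unbiased estimate $(X_i-\eta)^2-\sigma_i^2$. For $c\ne0$, the statistic $\hat{\mathcal H}_n$ of [5] equals $-c\hat K$. The tuned and oracle hyper-parameters of [5] are therefore (measurable choices of)
$$
\hat h\in\operatorname*{arg\,min}_{h\in\mathcal T}\hat K(h),\qquad h^{\rm or}\in\operatorname*{arg\,min}_{h\in\mathcal T}K(h).
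$$

The weights can cross. For example, take $b=0$, $r_1=\sigma_1^2=1$ and $r_2=\sigma_2^2=2$. Then $m_1(0)>m_2(0)$ but $m_1(2)<m_2(2)$. Rescaling the coordinates does not remove the crossing, because it leaves the weights unchanged.

## 4 Theory Results

The three theorems are numbered as in [5]. Let
$$
g_n(\boldsymbol\theta,\eta)=\max\bigg\{1,\Big(\frac1n\sum_{i=1}^n\frac{(\theta_i-\eta)^2}{\sigma_i^2}\Big)^{1/2}\bigg\}.
$$

**Theorem 4.1.** *For all $n\ge1$, $\boldsymbol\theta\in\mathbb R^n$ and $\eta\in\mathbb R$,*
$$
\mathbb E\sup_{\tau\ge0}|\hat K(\eta,\tau)-K(\eta,\tau)|\le\frac{\sqrt6\,g_n(\boldsymbol\theta,\eta)}{r_*\sqrt n}.
$$

Multiplying by $|c|$ gives Theorem 4.1 of [5], with $\sqrt6\,|c|$ in place of $12\max\{1,|c|\}$. The case $c=0$ gives its KL and reverse KL analogues.

The asymptotic statements use the following conditions. They are those of [5], except that no upper bound on the $r_i$ is required.

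**[A1]** $\limsup_n n^{-1}\sum_{i\le n}\sigma_i^2<\infty$, $\ \liminf_i\sigma_i>0$ and $\liminf_i r_i>0$.

**[A2]** $\limsup_n n^{-1}\sum_{i\le n}\theta_i^2<\infty$.

Under A1–A2, the following sequence is bounded:
$$
B_n=\frac1{r_*}\bigg[\sqrt6\,g_n(\boldsymbol\theta,0)+\Big\{\frac8q\cdot\frac1n\sum_{i=1}^n(\theta_i^2+\sigma_i^2)\cdot\frac1n\sum_{i=1}^n\sigma_i^{-2}\Big\}^{1/2}\bigg].
$$

**Theorem 4.2.** *Let $\Delta_n=\sup_{\mathcal T}|\hat K-K|$. For every $n$, $\mathbb E\Delta_n\le B_n/\sqrt n$. Hence, under A1–A2, $a_n\Delta_n\to0$ in $L_1$ whenever $a_n=o(\sqrt n)$.*

Convergence of the hyper-parameters needs a separation condition.

**[A3]** For each $\delta>0$, $\sqrt n\,G_n(\delta)\to\infty$ in probability, where
$$
G_n(\delta)=\inf\{K(h)-K(h^{\rm or}):h\in\mathcal T,\ \|h-h^{\rm or}\|_\infty>\delta\}.
$$
Condition A3 of [5] implies this one, since its infimum is over a larger set.

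**Theorem 4.3.** *For every $n$,*
$$
0\le\mathbb E\{K(\hat h)-K(h^{\rm or})\}\le 2B_n/\sqrt n .
$$
*Under A1–A2 the bound is $O(n^{-1/2})$. If A3 also holds, then $\hat h-h^{\rm or}\to0$ in probability.*

**The two forms of the oracle statement.** With $\gamma=\operatorname{sign}(\alpha^2-1)$, put
$$
\check\rho_n=-\frac\gamma n\log\frac{1-cR(h^{\rm or})}{1-cR(\hat h)},\qquad
\rho_n=-\frac\gamma n\log\frac{1-cR(h^{\rm or})}{1-c\,\mathbb EL(\hat h)} .
$$
Since $\check\rho_n=|c|\{K(\hat h)-K(h^{\rm or})\}$, Theorem 4.3 gives $\limsup_n\sqrt n\,\mathbb E\check\rho_n<\infty$ under A1–A2. The quantity $\mathbb E\check\rho_n$ is exactly the one bounded in the proof in [5]; see equation (7.19) there. The statement in [5], however, is printed with $\rho_n$. The next result shows that this substitution is harmless for the two KL losses but is not valid in general.

**Proposition 4.4.**

(a) *For $\alpha=\pm1$, we have $n^{-1}\mathbb E\{L(\hat h)-R(h^{\rm or})\}\le4B_n/\sqrt n$.*

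(b) *Let $\alpha=0$, $\sigma_i=1$, $r_i=1/4$ and $\theta_i=(-1)^i\sqrt{7/8}$, so that A1–A2 hold. There is $\delta>0$ such that $\Pr(\rho_n\ge\delta)\to1$ along even $n$.*

## 5 Discussion and Future Work

The condition $\alpha\le1+2r_*$ was imposed in [5] so that the prdes are well defined. It also makes every coefficient in (3.2) non-negative, which supplies all the monotonicity our proof needs.

The proof also covers the non-diagonal extension in [5], where the past and future covariance matrices have a common orthogonal matrix $U$ of eigenvectors. Rotation replaces $\eta$ in coordinate $i$ by $\eta e_i$, where $\boldsymbol e=U^\top\boldsymbol 1$, and it preserves $\|\boldsymbol X\|$. The last average in $B_n$ becomes $n^{-1}\sum_i e_i^2\sigma_i^{-2}\le\max_i\sigma_i^{-2}$, and the argument is otherwise unchanged.

We do not settle whether a different tuning rule can achieve the printed bound on $\rho_n$ when $\alpha\neq\pm1$.

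## 6 Proofs

### 6.1 Proof of Lemma 3.1

Fix a coordinate, drop its index, and measure $y-\theta$ in units of $\sigma$. The true and predictive densities become $\phi(y;r)$ and $\phi(y-Z;v)$, where
$$
Z=\frac{\omega X+\bar\omega\eta-\theta}{\sigma}\sim N\Big(\frac{\bar\omega(\eta-\theta)}\sigma,\ \omega^2\Big),\qquad v=r+b\omega>0 .
$$
Put $u=bv+\bar br=r+b^2\omega>0$ and $d=u+c\omega^2$. Substituting $\omega=\tau/(\tau+\sigma^2)$ and using $b^2+c=b$ shows that $d/\bar\omega^2$ is the right side of (3.2). Its coefficients are non-negative, so $d>0$ and $m=\bar\omega^2/d$ has the stated properties.

For $c\ne0$, completing the square gives
$$
\int\phi(y;r)^b\phi(y-Z;v)^{\bar b}\,dy=\Big(\frac{r^{\bar b}v^b}{u}\Big)^{1/2}e^{-cZ^2/(2u)},\qquad
\mathbb E\,e^{-cZ^2/(2u)}=\Big(\frac ud\Big)^{1/2}e^{-c(\mathbb EZ)^2/(2d)} .\tag{6.1}
$$
Multiplying over the independent coordinates and taking logarithms yields (3.1).

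For $c=0$, the loss is additive. Each coordinate contributes $Z^2/(2u)$ plus a function of $r$ and $v$. Since $u=d$, taking expectations again yields (3.1). ∎

### 6.2 Proof of Theorem 4.1

We use Doob's $L_2$ inequality [3]: the partial sums $S_j$ of independent, centered, square-integrable variables satisfy $\mathbb E\max_{j\le n}S_j^2\le4\,\mathbb ES_n^2$.

**Lemma 6.1.** *Let $\xi_1,\dots,\xi_n$ be independent, centered and square-integrable. Let $f_1,\dots,f_n:[0,\infty)\to[0,M]$ be non-random continuous functions, all monotone in the same direction. Then*
$$
\mathbb E\sup_{\tau\ge0}\Big|\sum_if_i(\tau)\xi_i\Big|^2\le4M^2\sum_i\mathbb E\xi_i^2 .
$$

*Proof.* By continuity, we may restrict to rational $\tau$. With $I(\lambda,\tau)=\{i:f_i(\tau)>\lambda\}$,
$$
\sum_if_i(\tau)\xi_i=\int_0^M\sum_{i\in I(\lambda,\tau)}\xi_i\;d\lambda .
$$
For fixed $\lambda$, the sets $I(\lambda,\tau)$ are nested. They are therefore initial segments of one non-random ordering of the indices, which may depend on $\lambda$. By Cauchy–Schwarz, and then Doob's inequality in that ordering,
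$$
\mathbb E\sup_\tau\Big|\sum_if_i(\tau)\xi_i\Big|^2
\le M\int_0^M\mathbb E\sup_\tau\Big|\sum_{i\in I(\lambda,\tau)}\xi_i\Big|^2d\lambda
\le4M^2\sum_i\mathbb E\xi_i^2 .\qquad∎
$$

Now let $\varepsilon_i=(X_i-\theta_i)/\sigma_i$ and $t_i=(\theta_i-\eta)/\sigma_i$. By the definition of $\hat K$,
$$
(\hat K-K)(\eta,\tau)=\frac1{2n}\sum_im_i(\tau)\,(\varepsilon_i^2-1+2t_i\varepsilon_i).\tag{6.2}
$$
The variables $\varepsilon_i^2-1+2t_i\varepsilon_i$ are independent and centered, with variances $2+4t_i^2$. Lemma 6.1 with $M=1/r_*$ gives
$$
\mathbb E\sup_\tau|\hat K-K|\le\frac1{nr_*}\Big\{\sum_i(2+4t_i^2)\Big\}^{1/2}\le\frac{\sqrt6\,g_n(\boldsymbol\theta,\eta)}{r_*\sqrt n}.\qquad∎
$$

### 6.3 Proof of Theorem 4.2

Let $Q=\max\{|\hat q_1|,|\hat q_2|\}$. At least $qn/2$ observations satisfy $|X_i|\ge Q$, so
$$
\mathbb EQ^2\le\frac2{qn}\sum_i\mathbb EX_i^2=\frac2{qn}\sum_i(\theta_i^2+\sigma_i^2).
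$$
The error (6.2) is affine in $\eta$, and hence
$$
\Delta_n\le\sup_\tau|(\hat K-K)(0,\tau)|+\frac Qn\sup_\tau\Big|\sum_im_i(\tau)\frac{\varepsilon_i}{\sigma_i}\Big| .
$$
Theorem 4.1 bounds the mean of the first term. By Cauchy–Schwarz and Lemma 6.1, the mean of the second is at most $2(nr_*)^{-1}(\mathbb EQ^2\sum_i\sigma_i^{-2})^{1/2}$. The sum of the two bounds is at most $B_n/\sqrt n$. ∎

### 6.4 Proof of Theorem 4.3

Since $\hat K(\hat h)\le\hat K(h^{\rm or})$, we have
$$
0\le K(\hat h)-K(h^{\rm or})\le2\Delta_n .
$$
Taking expectations and applying Theorem 4.2 proves the first claim.

If $\|\hat h-h^{\rm or}\|_\infty>\delta$, the same display gives $\sqrt n\,G_n(\delta)\le2\sqrt n\,\Delta_n$. Under A1–A3, the left side tends to infinity in probability and the right side is bounded in $L_1$. The probability of this event therefore tends to zero. ∎

### 6.5 Proof of Proposition 4.4

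**Part (a).** In Section 6.1 we have $Z_i=\omega_i\varepsilon_i-\bar\omega_it_i$. So for $c=0$,
$$
\frac{L(h)}n-K(h)=\frac1{2n}\sum_i\frac{\omega_i^2}{u_i}(\varepsilon_i^2-1+2t_i\varepsilon_i)-\frac1{2n}\sum_i\frac{\omega_i}{u_i}\,2t_i\varepsilon_i .
$$
The weights $\omega_i^2/u_i$ and $\omega_i/u_i$ are non-decreasing in $\tau$ and lie in $[0,1/r_*]$. The argument of Sections 6.2–6.3 thus bounds the expected supremum over $\mathcal T$ of the absolute value of each term by $B_n/\sqrt n$. Adding the bound of Theorem 4.3 proves (a).

**Part (b).** Let $n$ be even, so that $\boldsymbol\theta\perp\boldsymbol 1$. Put $w=\tau/(1+\tau)$ and $\beta=1+w+w^2$. By (6.1), $n^{-1}\log\{1-R(h)/4\}=F(w,\tfrac78+\eta^2)$, where
$$
F(w,t)=\frac14\log(1+2w)-\frac12\log\beta-\frac{t(1-w)^2}{2\beta}.
$$
Differentiation gives
$$
\partial_wF=\frac{3(1-w^2)}{2\beta^2}\{t-\psi(w)\},\qquad\psi(w)=\frac{w\beta}{(1-w)(1+2w)} .
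$$
The function $\psi$ is strictly increasing, with $\psi(1/2)=7/8$; we set $\psi(1)=\infty$. So $F(\cdot,7/8)$ attains its maximum $F_*$ on $[0,1]$ only at $w=1/2$.

The empirical distribution of $\boldsymbol X$ converges to a continuous symmetric law. Hence $\hat q_1\le0\le\hat q_2$ with probability tending to one, and on that event $1-R(h^{\rm or})/4=e^{nF_*}$. It remains to prove that
$$
\limsup_n\ n^{-1}\log\mathbb E\{1-L(\hat h)/4\}<F_* .\tag{6.3}
$$
We use Gaussian concentration [1, Theorems 3.20 and 5.6]. If $W$ is a Gaussian vector with covariance at most the identity, then $\operatorname{Var}\|W\|\le1$ and $\Pr(|\|W\|-\mathbb E\|W\||\ge x)\le2e^{-x^2/2}$ for $x>0$.

*Reduction to fixed $w$.* Let $V$ be the projection of $\boldsymbol X$ onto $\boldsymbol 1^\perp$. On that hyperplane it is Gaussian, with mean $\boldsymbol\theta$ and identity covariance. The tuned value $\hat w$ maximizes $F(\cdot,\|\boldsymbol X-\hat\eta\boldsymbol 1\|^2/n-1)$, so
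$$
\|V\|^2\le\|\boldsymbol X-\hat\eta\boldsymbol 1\|^2\le n\{1+\psi(\hat w)\}.
$$
By (6.1) and projection, $1-L(\hat h)/4\le A_{\hat w}(V)$, where
$$
A_w(V)=\frac{(1+2w)^{n/4}}{(1+w)^{n/2}}\exp\Big\{-\frac{\|wV-\boldsymbol\theta\|^2}{2(1+w)}\Big\}.
$$
Choose a constant $M$ with $\Pr(\|V\|^2>Mn)\le e^{n(F_*-1)}$. On this event, use $1-L/4\le1$. Off it, $|\partial_w\log A_w(V)|\le Cn$ on $[0,1]$ for a constant $C$. Rounding $\hat w$ up to a multiple of $1/n$ therefore gives
$$
\mathbb E\{1-L(\hat h)/4\}\le e^{n(F_*-1)}+e^C(n+1)\sup_{w\in[0,1]}\mathbb E\big[A_w(V)1_{E_w}\big],\tag{6.4}
$$
where $E_w=\{\|V\|^2\le n(1+\psi(w))\}$.

*The bound at fixed $w$.* Completing the square in the $n-1$ dimensions of $\boldsymbol 1^\perp$ gives
$$
\mathbb E\big[A_w(V)1_{E_w}\big]=\Big(\frac{\beta}{1+w}\Big)^{1/2}e^{nF(w,7/8)}\,P_w(E_w).\tag{6.5}
$$
Under $P_w$, the vector $V$ is Gaussian on $\boldsymbol 1^\perp$, with mean $(1+2w)\boldsymbol\theta/\beta$ and variance $(1+w)/\beta\le1$ in every direction. The $P_w$-mean of $\|V\|^2/n$ thus converges, uniformly in $w$, to
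$$
\frac{1+w}\beta+\frac78\Big(\frac{1+2w}\beta\Big)^2 .
$$
At $w=1/2$ this equals $2$, whereas $1+\psi(1/2)=15/8$. By continuity and Gaussian concentration, there are $\delta_1>0$ and an open interval $J\ni1/2$ such that $P_w(E_w)\le e^{-\delta_1n}$ for all $w\in J$ and all large $n$. On $[0,1]\setminus J$, we have $F(w,7/8)\le F_*-\delta_2$ for some $\delta_2>0$.

So for large $n$, (6.5) is at most $2\exp\{n(F_*-\min(\delta_1,\delta_2))\}$ for every $w$. Substituting in (6.4) proves (6.3). ∎
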